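\documentclass[journal, onecolumn, 11pt]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{discussion}{Discussion}

\newcommand{\dtv}{d_{\text{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Bfun}{\mathrm{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}

\begin{document}

\title{The Minimal Total Variation Distance between Product Distributions for a Given Average Marginal Distance, and a Tight Bound for Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smallest total variation distance between two products of $n \geq 2$ probability distributions is determined for every given average $\eps \in (0,1)$ of the $n$ marginal total variation distances. It is an incomplete beta integral, attained by $n$ copies of one pair of 2-element distributions. For even $n$, this is the symmetric pair that is known to minimize the symmetric $f$-divergences and the Chernoff information. For every odd $n \geq 3$, the symmetric pair is suboptimal, and an optimal pair is identified. The result gives the exact worst-case probability of error in testing two equiprobable hypotheses from $n$ independent observations. This probability is smaller than $(1-\eps^2)^{n/2}/(\eps\sqrt{2\pi n})$, and asymptotically equal to it for fixed $\eps$. A limiting case extends Mattner's optimal lower bound on mean absolute deviations to independent centered summands that need not be identically distributed.
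\end{abstract}

\section{Introduction}

Lower bounds on divergence measures in terms of the total variation distance are often used to show that two distributions can be distinguished from repeated observations. The total variation distance of a product is hard to handle, so one passes to a divergence that behaves well under products, and then passes back. Each of the two steps may be tight while their combination is not.

In \cite{Gilardoni06}, Gilardoni found the minimum of a symmetric $f$-divergence at total variation distance $\eps$ (see also \cite{GSS14}). It is attained by the pair
\begin{equation}
P = \left(\frac{1+\eps}{2}, \, \frac{1-\eps}{2}\right), \quad
Q = \left(\frac{1-\eps}{2}, \, \frac{1+\eps}{2}\right),
\label{eq:symmetric}
\end{equation}
which we call the {\em symmetric pair}. Sason \cite{Sason15} showed that this pair also minimizes the Chernoff information, which is not an $f$-divergence, and noted the resulting bound on the Bayesian probability of error. This settles the worst-case error exponent. It does not give the worst case for a finite number of observations.

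For identical factors, the direct product lemma of Sahai and Vadhan \cite{SV03} bounds the total variation distance between the $n$-fold products from below by $1-2e^{-n\eps^2/2}$. Lin {\em et al.} \cite{PacGAN} expressed the best bound for identical factors as a one-parameter minimization over 2-element distributions. The limit $\eps \to 0$ of that problem is the question of which binomial distribution is the least concentrated, and it was answered by Mattner \cite{Mattner03}.

For non-identical factors, Kontorovich \cite{K25} proved a lower bound in terms of the Euclidean norm of the marginal distances, and he compared general products with products of identical factors in \cite{K26a, K26b}. Two-sided estimates were recently given by Smirnov \cite{Smirnov26} and by Avital {\em et al.} \cite{AKVZ26}. These results hold up to universal multiplicative constants.

This paper determines the {\em exact} minimum for every $n \geq 2$ and every average of the marginal distances, without assuming identical factors. To the best of our knowledge, the minimizer had not been identified even for identical factors. The result shows exactly how far the error bound that follows from \cite{Sason15} can be improved, and that the symmetric pair stays extremal if and only if $n$ is even. A main step is a refinement of the bound on the Chernoff information in \cite{Sason15} to an inequality between derivatives.

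Section~\ref{sec:prelim} contains definitions and known facts. The tight bound is stated, proved and discussed in Section~\ref{sec:main}, and it is applied to binary hypothesis testing in Section~\ref{sec:testing}.

\section{Preliminaries}
\label{sec:prelim}

All logarithms are natural, $\Bfun(\cdot,\cdot)$ is the beta function, and $\Ber(p)$ is the distribution $(1-p,p)$ on $\{0,1\}$. The binary relative entropy is
$$d(\theta\|t) \triangleq \theta \log\frac{\theta}{t} + (1-\theta)\log\frac{1-\theta}{1-t}.$$

\begin{definition}
For probability distributions $P$ and $Q$ on the same measurable space, the {\em total variation distance} is $\dtv(P,Q) \triangleq \max_A \{Q(A)-P(A)\}$, where $A$ ranges over the measurable sets. Given $n$ such pairs $(P_i,Q_i)$, we write $\mathbf{P} = P_1 \times \cdots \times P_n$ and $\mathbf{Q} = Q_1 \times \cdots \times Q_n$, and we call $\frac1n \sum_i \dtv(P_i,Q_i)$ the {\em average marginal distance}.
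\end{definition}

The point of departure is the following result on the Chernoff information $C(P,Q) \triangleq -\min_{\lambda \in [0,1]} \log \sum_x P(x)^\lambda Q(x)^{1-\lambda}$, which is Proposition~2 of \cite{Sason15}.

\begin{theorem}
If $\dtv(P,Q) = \eps \in [0,1)$, then $C(P,Q) \geq -\frac12 \log(1-\eps^2)$, with equality for the symmetric pair.
\label{thm:chernoff}
\end{theorem}

We next parametrize the pairs $\bigl(\Ber(x), \Ber(x+\eps)\bigr)$. For $\eps \in (0,1)$ and $x \in (0,1-\eps)$, let
\begin{equation}
a \triangleq \frac12 \log\frac{x+\eps}{x}, \qquad
b \triangleq \frac12 \log\frac{1-x}{1-x-\eps}.
\label{eq:ab}
\end{equation}
Both are positive. As $x$ grows, $a$ decreases from $+\infty$ and $b$ increases to $+\infty$, so $b/(a+b)$ increases from 0 to 1 with a positive derivative.

\begin{definition}
For $\theta, \eps \in (0,1)$, let $p_\theta(\eps)$ be the unique $x$ for which $b/(a+b) = \theta$, and let $q_\theta(\eps) \triangleq p_\theta(\eps)+\eps$. Equivalently, $(p_\theta(\eps), q_\theta(\eps))$ is the unique solution in $(0,1)^2$ of
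\begin{equation}
q-p = \eps, \qquad d(\theta\|p) = d(\theta\|q).
\label{eq:tie}
\end{equation}
The common value of the two relative entropies is denoted by $c_\theta(\eps)$.
\end{definition}

These functions are smooth in $(\theta,\eps)$ by the implicit function theorem. Since $d(\theta\|\cdot)$ decreases on $(0,\theta]$ and increases on $[\theta,1)$, we have $p_\theta < \theta < q_\theta$. Hence $c_\theta(\eps) \to 0$ as $\eps \to 0$, and $c_\theta(\eps) \to \infty$ as $\eps \to 1$. Also, $p_{1-\theta} = 1-q_\theta$ and $c_{1-\theta} = c_\theta$. The number $c_\theta(\eps)$ is the Chernoff information between $\Ber(p_\theta)$ and $\Ber(q_\theta)$ (see \cite[Section~11.9]{CT06}). The value $\theta = \frac12$ gives the symmetric pair, with $c_{1/2}(\eps) = -\frac12\log(1-\eps^2)$.

For $\br \in [0,1]^m$, let $W_{\br}(j)$ be the probability that a sum of independent $\Ber(r_1), \ldots, \Ber(r_m)$ variables is equal to the integer $j$. The following monotone likelihood ratio property is classical.

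\begin{lemma}
Let $\br, \bs \in (0,1)^m$ be distinct, with $r_i \leq s_i$ for all $i$. Then
\begin{equation}
\frac{W_{\br}(j)}{W_{\br}(j-1)} < \frac{W_{\bs}(j)}{W_{\bs}(j-1)}, \quad 1 \leq j \leq m.
\label{eq:mlr}
\end{equation}
Consequently, for $0 \leq j \leq m+1$,
\begin{equation}
W_{\br}(j) \geq W_{\br}(j-1) \;\; \Longrightarrow \;\; W_{\bs}(j) > W_{\bs}(j-1).
\label{eq:sign}
\end{equation}
\label{lem:mlr}
\end{lemma}

\begin{IEEEproof}
As a function of $z = r_i/(1-r_i)$, the left side of \eqref{eq:mlr} equals $(e_j + z e_{j-1})/(e_{j-1} + z e_{j-2})$, where $e_l$ is the $l$-th elementary symmetric polynomial in the other $m-1$ odds. Its derivative has the sign of $e_{j-1}^2 - e_j e_{j-2}$, which is positive by Newton's inequalities \cite[Section~2.22]{HLP}. This proves \eqref{eq:mlr}, and \eqref{eq:sign} for $1 \leq j \leq m$. For $j=0$ the conclusion of \eqref{eq:sign} always holds, and for $j=m+1$ its hypothesis never does.
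\end{IEEEproof}

\section{Derivation of the Tight Bound for Product Distributions}
\label{sec:main}

The main result and two corollaries appear in Section~\ref{sub:bound}. Its two ingredients are stated in Sections~\ref{sub:reduction} and~\ref{sub:refinement}. The proofs are collected in Section~\ref{sub:proofs}, and Section~\ref{sub:discussions} discusses the results.

\subsection{A Tight Bound on the Total Variation Distance}
\label{sub:bound}

\begin{definition}
For $n \geq 2$ and $\theta, \eps \in (0,1)$, let
\begin{equation}
T_{n,\theta}(\eps) \triangleq \frac{1}{\Bfun\bigl(n\theta, n(1-\theta)\bigr)}
\int_{p_\theta(\eps)}^{q_\theta(\eps)} t^{n\theta-1} (1-t)^{n(1-\theta)-1} \, dt.
\label{eq:T}
\end{equation}
Furthermore, let $\theta_n \triangleq \lfloor n/2 \rfloor / n$ and $T_n(\eps) \triangleq T_{n,\theta_n}(\eps)$.
\end{definition}

\begin{theorem}
Let $n \geq 2$, and let $(P_1,Q_1), \ldots, (P_n,Q_n)$ be pairs of probability distributions, on arbitrary measurable spaces, with average marginal distance $\eps \in (0,1)$. Then
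\begin{equation}
\dtv(\mathbf{P}, \mathbf{Q}) \geq T_n(\eps).
\label{eq:main}
\end{equation}
The bound is tight for every such $n$ and $\eps$. If $P_i = \Ber(x)$ and $Q_i = \Ber(x+\eps)$ for all $i$, then equality holds if and only if $x = p_{\theta_n}(\eps)$ or $x = p_{1-\theta_n}(\eps)$.
\label{thm:main}
\end{theorem}

The first three bounds are
$$T_2(\eps) = \eps, \qquad
T_3(\eps) = \frac{\eps}{3}\left(2+\sqrt{4-3\eps^2}\right), \qquad
T_4(\eps) = \frac{3\eps-\eps^3}{2}.$$
For $n=3$, the midpoint $s = (p+q)/2$ in \eqref{eq:tie} is the smaller root of $3s^2-4s+1+\eps^2/4$, and $T_3(\eps) = 2\eps(1-s)$.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main},
\begin{equation}
\dtv(\mathbf{P}, \mathbf{Q}) \geq
\frac{\int_0^\eps (1-w^2)^{n/2-1} \, dw}{\int_0^1 (1-w^2)^{n/2-1} \, dw}.
\label{eq:sphere}
\end{equation}
If $n$ is even, then $n$ copies of the symmetric pair attain equality. If $n$ is odd, then \eqref{eq:sphere} is strict, and $n$ copies of the symmetric pair give the distance $T_{n+1}(\eps)$, which is strictly larger than the minimum $T_n(\eps)$.
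\label{cor:parity}
\end{corollary}

The right side of \eqref{eq:sphere} is the normalized area of the band $\{|u_1| \leq \eps\}$ on the unit sphere in $\mathbb{R}^{n+1}$. Letting $\eps \to 0$ in Theorem~\ref{thm:main} gives a moment inequality.

\begin{corollary}
Let $Z_1, \ldots, Z_n$, $n \geq 2$, be independent and integrable real random variables with zero mean, and let $k = \lfloor n/2 \rfloor$. Then
\begin{equation}
\E\Bigl|\sum_{i=1}^n Z_i\Bigr| \geq \kappa_n \sum_{i=1}^n \E|Z_i|, \qquad
\kappa_n \triangleq \binom{n}{k} \left(\frac{k}{n}\right)^{k} \left(1-\frac{k}{n}\right)^{n-k},
\label{eq:mad}
\end{equation}
and the constant $\kappa_n$ cannot be increased.
\label{cor:mad}
\end{corollary}

\begin{remark}
For identically distributed summands, Corollary~\ref{cor:mad} is due to Mattner \cite{Mattner03}, and the special role of the parameter $\lfloor n/2 \rfloor/n$ originates there. The corollary shows that the same constant is valid without that assumption.
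\end{remark}

\subsection{A Reduction to Identical 2-Element Distributions}
\label{sub:reduction}

For $\bp, \bq \in [0,1]^n$ and $1 \leq k \leq n$, let
$$G_k(\bp,\bq) \triangleq \sum_{j \geq k} \bigl(W_{\bq}(j) - W_{\bp}(j)\bigr), \qquad
G \triangleq \max_{1 \leq k \leq n} G_k.$$
For fixed $n$ and $\eps$, let $\tau(x)$ be the total variation distance between the $n$-fold products of $\Ber(x)$ and $\Ber(x+\eps)$. Their likelihood ratio is monotone in the number of ones, so $\tau(x)$ is the value of $G$ at $p_i \equiv x$, $q_i \equiv x+\eps$.

\begin{proposition}
Let $n \geq 2$ and $\eps \in (0,1)$. If $0 \leq p_i \leq q_i \leq 1$ for all $i$ and $\sum_i (q_i-p_i) = n\eps$, then
$$G(\bp,\bq) \geq \min_{x \in [0,1-\eps]} \tau(x).$$
\label{prop:reduction}
\end{proposition}

\subsection{A Refinement of the Bound on the Chernoff Information}
\label{sub:refinement}

\begin{proposition}
For every $\eps \in (0,1)$, the following are strictly decreasing functions of $\theta \in (0,\frac12]$:
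\begin{enumerate}
\item[(a)] the derivative $c_\theta'(\eps)$ of the Chernoff information with respect to $\eps$;
\item[(b)] the quantity $T_{n,\theta}(\eps)$, for every $n \geq 2$.
\end{enumerate}
\label{prop:monotone}
\end{proposition}

\begin{remark}
Part~(a) gives $c_\theta'(\eps) \geq \eps/(1-\eps^2)$ for all $\theta$, and integration yields the bound of Theorem~\ref{thm:chernoff} for these pairs. The proof of part~(b) uses the comparison of the derivatives themselves.
\end{remark}

\subsection{Proofs}
\label{sub:proofs}

\subsubsection{Proof of Proposition~\ref{prop:reduction}}
For $n=2$, we have $G_1+G_2 = 2\eps$, so $G \geq \eps = \tau\bigl(\frac{1-\eps}{2}\bigr)$. Let $n \geq 3$. The idea of perturbing two coordinates of a symmetric multi-affine function is borrowed from Hoeffding \cite{Hoeffding56}. Here it is applied to a maximum of several functions of two parameter vectors.

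{\em Step 1: Moving away from the boundary.}
For small $\eta > 0$, let $\mathcal{K}_\eta$ be the polytope of all $(\bp,\bq)$ with
$$p_i \geq \eta, \quad q_i - p_i \geq \eta, \quad q_i \leq 1-\eta \quad (1 \leq i \leq n), \qquad \sum_i (q_i-p_i) = n\eps.$$
We prove that
\begin{equation}
\min_{\mathcal{K}_\eta} G \geq \min\Bigl\{ \min_x \tau(x), \; (1-\eta)^n - (1-\eta-\eps)^n \Bigr\}.
\label{eq:goal}
\end{equation}
This suffices. As $\eta \to 0$, the last term tends to $1-(1-\eps)^n = \tau(0)$. Moreover, $G$ is continuous, and every $(\bp,\bq)$ in the proposition is a limit of points of $\mathcal{K}_\eta$, obtained by mixing it with the point $p_i \equiv \frac{1-\eps}{2}$, $q_i \equiv \frac{1+\eps}{2}$.

Let $z^* = (\bp,\bq)$ minimize $G$ on $\mathcal{K}_\eta$. Sorting $\bp$ and $\bq$ separately changes neither $G$ nor membership in $\mathcal{K}_\eta$, so assume that $p_1 \leq \cdots \leq p_n$ and $q_1 \leq \cdots \leq q_n$. If $p_n = \eta$, then all the $p_i$ equal $\eta$, and the arithmetic--geometric mean inequality gives
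$$G \geq G_1 = (1-\eta)^n - \prod_i (1-q_i) \geq (1-\eta)^n - (1-\eta-\eps)^n.$$
If $q_1 = 1-\eta$, the same bound follows from $G_n = (1-\eta)^n - \prod_i p_i$. It remains to consider the case
\begin{equation}
p_n > \eta, \qquad q_1 < 1-\eta.
\label{eq:interior}
\end{equation}
We show that $\bp$ and $\bq$ are then constant vectors, which proves \eqref{eq:goal}.

{\em Step 2: A first-order condition.}
By \eqref{eq:mlr}, $W_{\bq}(j)/W_{\bp}(j)$ is strictly increasing in $j$. Since $G_j - G_{j+1} = W_{\bq}(j) - W_{\bp}(j)$, the maximum that defines $G(z^*)$ is attained at one index or at two consecutive indices. For $z \in \mathcal{K}_\eta$, the one-sided derivative of $G$ at $z^*$ in the direction $z-z^*$ is the maximum of $\nabla G_j(z^*) \cdot (z-z^*)$ over these indices, and it is non-negative. By the minimax theorem, some convex combination $F$ of the maximizing functions $G_j$ satisfies
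\begin{equation}
\nabla F(z^*) \cdot (z-z^*) \geq 0, \quad \forall \, z \in \mathcal{K}_\eta.
\label{eq:firstorder}
\end{equation}
Write $F = (1-\lambda) G_k + \lambda G_{k-1}$ with $1 \leq k \leq n$ and $\lambda \in [0,1)$, where the second term is absent if $\lambda = 0$. For independent $N \sim \Ber(\lambda)$ and $X_i \sim \Ber(r_i)$, let
$$\Psi(\br) \triangleq \Pr(N + X_1 + \cdots + X_n \geq k),$$
so that $F(\bp,\bq) = \Psi(\bq) - \Psi(\bp)$. The function $\Psi$ is symmetric, and affine in each variable. Denoting its partial derivatives by subscripts, we have for $i \neq j$
\begin{align}
& \Psi_{ij}(\br) = \Pr(R_{ij} = k-2) - \Pr(R_{ij} = k-1), \qquad R_{ij} \triangleq N + \sum_{l \neq i,j} X_l,
\label{eq:second} \\
& \Psi_i(\br) - \Psi_j(\br) = (r_j - r_i) \, \Psi_{ij}(\br).
\label{eq:difference}
\end{align}
For $\br \in (0,1)^n$, the variable $R_{ij}$ is a sum of $m \geq 1$ non-degenerate Bernoulli variables, with $m = n-2$ if $\lambda = 0$ and $m = n-1$ otherwise. Since $0 \leq k-1 \leq m+1$, implication \eqref{eq:sign} applies to it at the index $k-1$.

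{\em Step 3: The signs of two second derivatives.}
We claim that
\begin{equation}
\Psi_{1n}(\bp) > 0 > \Psi_{1n}(\bq).
\label{eq:signs}
\end{equation}
For $t \in (0,1)$, the vector $\br(t) = (1-t)\bp + t\bq$ is sorted, and it lies strictly between $\bp$ and $\bq$ in each coordinate. For every $i$,
\begin{equation}
\Psi_i(\bq) - \Psi_i(\bp) = \int_0^1 \sum_{j \neq i} (q_j-p_j) \, \Psi_{ij}\bigl(\br(t)\bigr) \, dt.
\label{eq:path}
\end{equation}

By \eqref{eq:interior}, we can increase $p_1$ and $q_1$ by the same small amount within $\mathcal{K}_\eta$, so \eqref{eq:firstorder} gives $\Psi_1(\bq) \geq \Psi_1(\bp)$. Suppose that $\Psi_{1n}(\bp) \leq 0$. For every $j \geq 2$, the vector $(r_l(t))_{l \neq 1,j}$ exceeds $(p_2, \ldots, p_{n-1})$ in each coordinate. By \eqref{eq:sign} and \eqref{eq:second}, $\Psi_{1j}(\br(t)) < 0$. Then \eqref{eq:path} gives $\Psi_1(\bq) < \Psi_1(\bp)$, a contradiction.

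Likewise, we can decrease $p_n$ and $q_n$ by the same small amount, so $\Psi_n(\bq) \leq \Psi_n(\bp)$. Suppose that $\Psi_{1n}(\bq) \geq 0$. For every $j \leq n-1$, the vector $(r_l(t))_{l \neq j,n}$ is below $(q_2, \ldots, q_{n-1})$ in each coordinate. By the contrapositive of \eqref{eq:sign}, $\Psi_{nj}(\br(t)) > 0$. Then \eqref{eq:path} gives $\Psi_n(\bq) > \Psi_n(\bp)$, again a contradiction. This proves \eqref{eq:signs}.

{\em Step 4: An exchange of two coordinates.}
Let $z \in \mathcal{K}_\eta$ be obtained from $z^*$ by exchanging $(p_1,q_1)$ with $(p_n,q_n)$. By \eqref{eq:difference}, condition \eqref{eq:firstorder} reads
$$(q_n-q_1)^2 \, \Psi_{1n}(\bq) - (p_n-p_1)^2 \, \Psi_{1n}(\bp) \geq 0.$$
In view of \eqref{eq:signs}, this forces $p_1 = p_n$ and $q_1 = q_n$, as required.

\subsubsection{Proof of Proposition~\ref{prop:monotone}}
Write $p, q, c$ for $p_\theta, q_\theta, c_\theta$, let primes denote derivatives in $\eps$ at fixed $\theta$, and let
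$$h \triangleq \log\frac{q}{1-q} - \log\frac{p}{1-p}.$$
Differentiation of \eqref{eq:tie} gives
\begin{equation}
q'-p' = 1, \qquad c' = \frac{(q-\theta) \, q'}{q(1-q)} = \frac{(p-\theta) \, p'}{p(1-p)}.
\label{eq:cprime}
\end{equation}
Since $p < \theta < q$, both $q'$ and $-p'$ have the sign of $c'$, so $c' > 0$. The identity $\theta(1-\theta) = t(1-t) + (t-\theta)(t+\theta-1)$ and \eqref{eq:cprime} yield
$$\theta(1-\theta) \, \frac{q'}{q(1-q)} = q' + (q+\theta-1) \, c',$$
and the same equality holds with $p$ in place of $q$. Subtracting the two,
\begin{equation}
\theta(1-\theta) \, h' = 1 + \eps c'.
\label{eq:key}
\end{equation}

{\em Part (a).}
Let $a$ and $b$ be given by \eqref{eq:ab} with $x = p$. Then
$$a = \frac{(1-\theta)h}{2}, \qquad b = \frac{\theta h}{2}, \qquad
\coth a = \frac{p+q}{\eps}, \qquad \coth a + \coth b = \frac{2}{\eps}.$$
Differentiating the last equality at fixed $\theta$ gives
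$$h' \left(\frac{1-\theta}{\sinh^2 a} + \frac{\theta}{\sinh^2 b}\right) = \frac{4}{\eps^2}.$$
Together with \eqref{eq:key} and $\theta = b/(a+b)$, this shows that
\begin{equation}
1 + \eps c' = \frac{4}{\eps^2 \, \Phi}, \qquad
\Phi \triangleq \frac{1+a/b}{\sinh^2 a} + \frac{1+b/a}{\sinh^2 b}.
\label{eq:Phi}
\end{equation}
Now fix $\eps$, and use as a variable $s = \coth a = 1 + 2p/\eps$, which is strictly increasing in $\theta$. Since $\coth b = 2/\eps - s$,
$$\frac{d}{ds} \frac{1}{\sinh^2 a} = 2\coth a, \qquad
\frac{d}{ds} \frac{1}{\sinh^2 b} = -2\coth b, \qquad
\frac{d}{ds} \log\frac{b}{a} = M,$$
where $M \triangleq \frac{\sinh^2 a}{a} + \frac{\sinh^2 b}{b} > 0$. Consequently,
$$ab \, \frac{d\Phi}{ds} = 2(a+b) \bigl(a \coth a - b \coth b\bigr)
+ M \left(\frac{b^2}{\sinh^2 b} - \frac{a^2}{\sinh^2 a}\right).$$
If $\theta < \frac12$, then $a > b$. On $(0,\infty)$, the function $y \coth y$ is strictly increasing and $y/\sinh y$ is strictly decreasing, so both terms are positive. Hence $\Phi$ is strictly increasing in $\theta \in (0,\frac12]$, and part~(a) follows from \eqref{eq:Phi}.

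{\em Part (b).}
The integrand in \eqref{eq:T} is a constant multiple of $e^{-n d(\theta\|t)}/(t(1-t))$. By \eqref{eq:tie} and \eqref{eq:key},
$$\theta(1-\theta) \, \frac{d}{d\eps} \int_p^q \frac{e^{-n d(\theta\|t)}}{t(1-t)} \, dt
= \theta(1-\theta) \, h' e^{-nc} = (1+\eps c') \, e^{-nc}.$$
The interval $[p,q]$ shrinks to $\{\theta\}$ as $\eps \to 0$, and it exhausts $(0,1)$ as $\eps \to 1$. Therefore
\begin{equation}
T_{n,\theta}(\eps) = \frac{1}{L_{n,\theta}} \int_0^\eps \bigl(1 + w c'(w)\bigr) e^{-nc(w)} \, dw,
\label{eq:representation}
\end{equation}
where
\begin{equation}
L_{n,\theta} \triangleq \int_0^1 \bigl(1 + w c'(w)\bigr) e^{-nc(w)} \, dw
= \frac{\Bfun\bigl(n\theta, n(1-\theta)\bigr)}{\theta^{n\theta-1} (1-\theta)^{n(1-\theta)-1}}.
\label{eq:L}
\end{equation}
Integration by parts shows that the integral in \eqref{eq:representation} equals
$$\frac{n+1}{n} \int_0^\eps e^{-nc(w)} \, dw - \frac{\eps}{n} \, e^{-nc(\eps)},$$
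and the last term vanishes as $\eps \to 1$. Hence
\begin{equation}
T_{n,\theta}(\eps) = \frac{I_\theta - \frac{\eps}{n+1}}{I_\theta + J_\theta},
\label{eq:IJ}
\end{equation}
where
$$I_\theta \triangleq \int_0^\eps \exp\left(n \int_w^\eps c_\theta'(y) \, dy\right) dw, \qquad
J_\theta \triangleq \int_\eps^1 \exp\left(-n \int_\eps^w c_\theta'(y) \, dy\right) dw.$$
Since $I_\theta \geq \eps$, the ratio in \eqref{eq:IJ} is strictly increasing in $I_\theta$ and strictly decreasing in $J_\theta$. By part~(a), $I_\theta$ is strictly decreasing and $J_\theta$ is strictly increasing in $\theta \in (0,\frac12]$. This proves part~(b).

\subsubsection{Proof of Theorem~\ref{thm:main}}
Choose sets $A_i$ with $Q_i(A_i) - P_i(A_i) = \dtv(P_i,Q_i)$, and let $p_i = P_i(A_i)$ and $q_i = Q_i(A_i)$. Consider the event that at least $k$ coordinates fall in their respective sets. Its probabilities under $\mathbf{Q}$ and $\mathbf{P}$ differ by $G_k(\bp,\bq)$. Thus, by Proposition~\ref{prop:reduction},
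$$\dtv(\mathbf{P},\mathbf{Q}) \geq G(\bp,\bq) \geq \min_x \tau(x).$$
It remains to minimize $\tau$. By the integral formula for binomial tails, $\tau = \max_{1 \leq k \leq n} g_k$, where
$$g_k(x) \triangleq \int_x^{x+\eps} \beta_k(t) \, dt, \qquad
\beta_k(t) \triangleq n \binom{n-1}{k-1} t^{k-1} (1-t)^{n-k}.$$
Let $x_0 = 0$, $x_n = 1-\eps$, and $x_k = p_{k/n}(\eps)$ for $1 \leq k \leq n-1$, so that $x_0 < x_1 < \cdots < x_n$. In the notation of \eqref{eq:ab}, the difference
$$g_k(x) - g_{k+1}(x) = \binom{n}{k} \Bigl[(x+\eps)^k (1-x-\eps)^{n-k} - x^k (1-x)^{n-k}\Bigr]$$
has the sign of $ka - (n-k)b$, which is the sign of $x_k - x$. It follows that $\tau = g_k$ on $[x_{k-1}, x_k]$.

The derivative of $g_k$ is $\beta_k(x+\eps) - \beta_k(x)$. It has the sign of $(k-1)a - (n-k)b$, which is strictly decreasing in $x$. Hence the minimum of $g_k$ on $[x_{k-1},x_k]$ is attained only at endpoints. Moreover, $g_1$ is strictly decreasing and $g_n$ is strictly increasing. So every minimizer of $\tau$ is one of $x_1, \ldots, x_{n-1}$.

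At $x_k$, we have $\tau = g_k = g_{k+1}$. Since
$$\frac{n-k}{n} \, \beta_k(t) + \frac{k}{n} \, \beta_{k+1}(t) = \frac{t^{k-1}(1-t)^{n-k-1}}{\Bfun(k,n-k)},$$
it follows that $\tau(x_k) = T_{n,k/n}(\eps)$. The substitution $t \mapsto 1-t$ in \eqref{eq:T} gives $T_{n,\theta} = T_{n,1-\theta}$. By Proposition~\ref{prop:monotone}(b), the smallest of the values $\tau(x_k)$ is therefore $T_n(\eps)$, and it is attained exactly for $k = \lfloor n/2 \rfloor$ and $k = \lceil n/2 \rceil$.

\subsubsection{Proof of Corollary~\ref{cor:parity}}
The substitution $t = \frac{1+w}{2}$ shows that the right side of \eqref{eq:sphere} is $T_{n,1/2}(\eps)$. For even $n$ this equals $T_n(\eps)$, and for odd $n$ it is strictly smaller by Proposition~\ref{prop:monotone}(b).

Let $n = 2m-1$. Then $x_{m-1} < \frac{1-\eps}{2} < x_m$, and $\beta_m$ is the beta density with parameters $(m,m)$. Hence
$$\tau\Bigl(\frac{1-\eps}{2}\Bigr) = g_m\Bigl(\frac{1-\eps}{2}\Bigr) = T_{2m}(\eps),$$
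which exceeds $T_n(\eps)$ by the equality condition in Theorem~\ref{thm:main}.

\subsubsection{Proof of Corollary~\ref{cor:mad}}
By truncating and re-centering, we may assume that the $Z_i$ are bounded. We may also assume that they are not all zero. Let $P_i$ be the law of $Z_i$, and for small $t > 0$ let $dQ_i(z) = (1+tz) \, dP_i(z)$. Then
$$\eps = \frac{t}{2n} \sum_i \E|Z_i|, \qquad
\dtv(\mathbf{P},\mathbf{Q}) = \frac12 \, \E\Bigl|\prod_i (1+tZ_i) - 1\Bigr|
= \frac{t}{2} \, \E\Bigl|\sum_i Z_i\Bigr| + O(t^2).$$
With $\theta = k/n$, it follows from \eqref{eq:T} that
$$\lim_{\eps \to 0} \frac{T_n(\eps)}{\eps} = \frac{\theta^{k-1}(1-\theta)^{n-k-1}}{\Bfun(k,n-k)} = n\kappa_n.$$
Dividing \eqref{eq:main} by $t$ and letting $t \to 0$ gives \eqref{eq:mad}.

For tightness, let $Z_i + \theta \sim \Ber(\theta)$, so that $\sum_i \E|Z_i| = 2n\theta(1-\theta)$. The binomial probabilities $W(j)$ with parameters $(n,\theta)$ satisfy
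$$(j-n\theta) \, W(j) = (1-\theta)\bigl[j W(j) - (j+1) W(j+1)\bigr].$$
Summation over $j \geq k$ gives $\E|\sum_i Z_i| = 2(1-\theta) \, k \, W(k) = 2n\theta(1-\theta) \, \kappa_n$.

\subsection{Discussions on the Tight Bound}
\label{sub:discussions}

\begin{discussion}
The distance between the $n$-fold products of $P$ and $Q$ is symmetric in $(P,Q)$, and it satisfies the data processing inequality. If it were also jointly convex, as $f$-divergences are, then averaging the parameters $x$ and $1-\eps-x$ would show that the symmetric pair is optimal. Corollary~\ref{cor:parity} shows that symmetry and data processing alone do not suffice.

The proof explains the role of parity. At every minimizer of $\tau$, some number of ones is equally likely under the two hypotheses. For the symmetric pair this number would have to be $n/2$. When $n = 2m-1 \geq 3$, the derivative of $g_m$ has the sign of $a-b$, so the symmetric pair is in fact a strict local {\em maximum} of $\tau$.
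\end{discussion}

\begin{discussion}
Replacing $\bp$ and $\bq$ by their averages can increase the distance between the products, even if $p_i \leq q_i$ for all $i$; an example with $n=2$ is given in \cite{K26a}. Proposition~\ref{prop:reduction} is consistent with this, since the signs in \eqref{eq:signs} are established only at a minimizer.

Theorem~\ref{thm:main} is tight for a given average of the marginal distances. It does not determine the minimum for a prescribed vector of unequal distances. When these are very unequal, the bound in \cite{K25} can be larger than \eqref{eq:main}, and it may be better to apply Theorem~\ref{thm:main} to a subset of the coordinates.
\end{discussion}

\section{A Tight Bound for Binary Hypothesis Testing}
\label{sec:testing}

Suppose that $n$ independent observations are drawn from $\mathbf{P}$ with prior probability $\alpha \in (0,1)$, and from $\mathbf{Q}$ otherwise. The Bayesian probability of error is
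\begin{equation}
P_{\mathrm{e}} = (1-\alpha) \Bigl[1 - \max_A \bigl\{\mathbf{Q}(A) - \gamma \, \mathbf{P}(A)\bigr\}\Bigr],
\qquad \gamma \triangleq \frac{\alpha}{1-\alpha}.
\label{eq:bayes}
\end{equation}
For $\alpha = \frac12$, it equals $\frac12 \bigl(1 - \dtv(\mathbf{P},\mathbf{Q})\bigr)$. If, in addition, all the pairs are equal to a pair $(P,Q)$ at distance $\eps$, then the Chernoff bound and Theorem~\ref{thm:chernoff} give
\begin{equation}
P_{\mathrm{e}} \leq \frac12 \, e^{-nC(P,Q)} \leq \frac12 \, (1-\eps^2)^{n/2},
\label{eq:old}
\end{equation}
which is the application indicated in \cite[Remark~1]{Sason15}. The next statement gives the best possible replacement for \eqref{eq:old}.

\begin{proposition}
Let $\alpha = \frac12$, $n \geq 2$ and $\eps \in (0,1)$. The maximum of $P_{\mathrm{e}}$ over all products with average marginal distance $\eps$ is $P_{\mathrm{e}}^*(n,\eps) = \frac12\bigl(1-T_n(\eps)\bigr)$. It satisfies
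\begin{equation}
P_{\mathrm{e}}^*(n,\eps) \leq \frac{\int_\eps^1 (1-w^2)^{n/2-1} \, dw}{\Bfun\bigl(\frac12, \frac{n}{2}\bigr)}
< \min\left\{\frac12, \; \frac{1}{\eps\sqrt{2\pi n}}\right\} (1-\eps^2)^{n/2},
\label{eq:new}
\end{equation}
where the first inequality is an equality if and only if $n$ is even. For fixed $\eps$, as $n \to \infty$ through all the integers,
\begin{equation}
P_{\mathrm{e}}^*(n,\eps) \sim \frac{(1-\eps^2)^{n/2}}{\eps\sqrt{2\pi n}}.
\label{eq:asymptotic}
\end{equation}
\label{prop:error}
\end{proposition}

\begin{IEEEproof}
The value of the maximum and the first inequality follow from Theorem~\ref{thm:main} and Corollary~\ref{cor:parity}, since $\int_0^1 (1-w^2)^{n/2-1} dw = \frac12 \Bfun(\frac12,\frac n2)$.

Under the substitution $1-w^2 = (1-\eps^2)(1-s^2)$, we have $s < w$ for $s < 1$, and
$$\int_\eps^1 (1-w^2)^{n/2-1} \, dw = (1-\eps^2)^{n/2} \int_0^1 (1-s^2)^{n/2-1} \, \frac{s}{w} \, ds.$$
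This gives the bound with the factor $\frac12$. Inserting the factor $w/\eps$ in the integral on the left shows that it is smaller than $(1-\eps^2)^{n/2}/(n\eps)$. The log-convexity of the gamma function gives $\Gamma(y+\frac12) \leq \sqrt{y} \, \Gamma(y)$, so $\Bfun(\frac12,\frac n2) \geq \sqrt{2\pi/n}$. This completes the proof of \eqref{eq:new}.

For \eqref{eq:asymptotic}, only a lower bound is needed. Write $c = c_{\theta_n}$, and fix $\eps_1 \in (\eps,1)$. By \eqref{eq:representation} and \eqref{eq:L},
\begin{align*}
2 L_{n,\theta_n} P_{\mathrm{e}}^*(n,\eps)
&\geq \int_\eps^{\eps_1} \left(w + \frac{1}{c'(w)}\right) c'(w) \, e^{-nc(w)} \, dw \\
&\geq \frac{e^{-nc(\eps)} - e^{-nc(\eps_1)}}{n} \, \min_{w \in [\eps,\eps_1]} \left(w + \frac{1}{c'(w)}\right).
\end{align*}
Since $\theta_n \to \frac12$, the function $w + 1/c'(w)$ converges uniformly on $[\eps,\eps_1]$ to $1/w$. The function $c_\theta(w)$ is smooth in $\theta$ and symmetric about $\frac12$, and $|\theta_n - \frac12| \leq \frac{1}{2n}$. Hence $c(w) = c_{1/2}(w) + O(n^{-2})$, and $e^{-nc(w)} \sim (1-w^2)^{n/2}$ for fixed $w$. Finally, \eqref{eq:L} and Stirling's formula give $L_{n,\theta_n} \sim \sqrt{\pi/(2n)}$. Thus
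$$\liminf_{n \to \infty} \; \sqrt{2\pi n} \, (1-\eps^2)^{-n/2} \, P_{\mathrm{e}}^*(n,\eps) \geq \frac{1}{\eps_1},$$
and we let $\eps_1$ decrease to $\eps$.
\end{IEEEproof}

For fixed $\eps$, the bound \eqref{eq:old} can therefore be reduced by a factor asymptotic to $\eps\sqrt{\pi n/2}$, and by no more. For odd $n$, the symmetric pair has error probability $P_{\mathrm{e}}^*(n+1,\eps)$. By \eqref{eq:asymptotic}, its ratio to the worst case tends to $\sqrt{1-\eps^2}$, so its suboptimality persists for large $n$. As an example, let $n=3$ and $\eps = \frac12$. The bound \eqref{eq:old} is about $0.325$, the symmetric pair gives about $0.156$, and the true maximum is about $0.183$, attained at $p \approx 0.116$ and $q \approx 0.616$.

For an arbitrary prior we do not have a closed form. If each marginal distance is constrained separately, the worst case is still given by identical 2-element distributions, so it can be found by a one-parameter search.

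\begin{proposition}
Let $n \geq 2$ and $\alpha, \eps \in (0,1)$. Among all products with $\dtv(P_i,Q_i) \geq \eps$ for every $i$, the maximum of $P_{\mathrm{e}}$ is attained by $P_i \equiv \Ber(x)$ and $Q_i \equiv \Ber(x+\eps)$ for some $x \in [0,1-\eps]$.
\end{proposition}

\begin{IEEEproof}
Quantize the observations as in the proof of Theorem~\ref{thm:main}, and multiply the $i$-th bit by an independent $\Ber\bigl(\eps/\dtv(P_i,Q_i)\bigr)$ variable. This cannot decrease $P_{\mathrm{e}}$, and it gives Bernoulli pairs with $q_i = p_i+\eps$. The case $\gamma = 1$ now follows from Theorem~\ref{thm:main}, so let $\gamma \neq 1$.

The maximum in \eqref{eq:bayes} is at least
$$G^{\gamma}(\bp) \triangleq \max_{0 \leq k \leq n+1} \; \sum_{j \geq k} \bigl(W_{\bq}(j) - \gamma W_{\bp}(j)\bigr),$$
with equality for constant $\bp$. By continuity, it suffices to show that $G^\gamma$ has a constant minimizer on $[\eta, 1-\eps-\eta]^n$ for every small $\eta > 0$. Let $\bp$ be a sorted minimizer.

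If $k = n+1$ is a maximizing index, then $G^\gamma(\bp) = 0$ and $\prod_i (q_i/p_i) \leq \gamma$. Replacing every $p_i$ by $p_n$ preserves this bound on the largest likelihood ratio, so it preserves the value $0$. If $k=0$ is a maximizing index, then $G^\gamma(\bp) = 1-\gamma$ and $\prod_i \frac{1-q_i}{1-p_i} \geq \gamma$. Replacing every $p_i$ by $p_1$ likewise preserves this value.

Otherwise, Step~2 in the proof of Proposition~\ref{prop:reduction} applies, with the present domain and with $F = \Psi(\bq) - \gamma\Psi(\bp)$. For $l = 0,1$, let $\mu_l$ and $\nu_l$ be the probabilities of $\{R_{1n} = k-1-l\}$ under $\bp$ and $\bq$, respectively. On $(0,1-\eps)$, define the positive functions
$$U(t) = \mu_0 + t(\mu_1-\mu_0), \qquad V(t) = \nu_0 + (t+\eps)(\nu_1-\nu_0).$$
Then $\Psi_1(\bp) = U(p_n)$, $\Psi_1(\bq) = V(p_n)$, $\Psi_n(\bp) = U(p_1)$ and $\Psi_n(\bq) = V(p_1)$. Suppose that $p_1 < p_n$. We may then increase $p_1$ or decrease $p_n$, and the first-order condition gives
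\begin{equation}
\frac{V(p_n)}{U(p_n)} \geq \gamma \geq \frac{V(p_1)}{U(p_1)}.
\label{eq:ratio}
\end{equation}
The derivative of $V/U$ is $-\Delta/U^2$, where
$$\Delta \triangleq \mu_1\nu_0 - \mu_0\nu_1 + \eps(\mu_1-\mu_0)(\nu_1-\nu_0).$$
We show that $\Delta > 0$, which contradicts \eqref{eq:ratio}.

If $n=2$, then $\mu_l = \nu_l$ and $\Delta = \eps(\mu_1-\mu_0)^2$. This is positive, since $\mu_0 = \mu_1$ would give $U \equiv V$, and then $\gamma = 1$ by \eqref{eq:ratio}.

Let $n \geq 3$. If $\mu_l = \nu_l = 0$ for one value of $l$, then $\Delta = \eps \, \mu_{1-l} \, \nu_{1-l} > 0$. Otherwise all four probabilities are positive, and $\mu_1\nu_0 > \mu_0\nu_1$ by \eqref{eq:mlr}. This settles the claim unless $(\mu_1-\mu_0)(\nu_1-\nu_0) < 0$. In that case, necessarily $\mu_1 > \mu_0$ and $\nu_1 < \nu_0$, and replacing $\eps$ by 1 in the definition of $\Delta$ gives
$$\Delta \geq \nu_1(\mu_1-\mu_0) + \mu_0(\nu_0-\nu_1) > 0.$$
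Hence $p_1 = p_n$, and $\bp$ is constant.
\end{IEEEproof}

\end{document}
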